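\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\dom}{\mathbb D}
\newcommand{\er}{\mathcal E}
\newcommand{\res}{\mathcal R}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\title{Sharp exponential bounds in the number of measurements for the generalization error of Physics Informed Neural Networks in data assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mishra and Molinaro bounded the generalization error of physics informed neural networks (PINNs) for unique continuation and data assimilation problems. Their bound decays algebraically in the number $N_d$ of measurements, with a constant that involves derivatives of the trained network. We prove an abstract estimate in which this term is replaced by $C\exp(-cN_d^{\gamma})$ for independent random measurement points. In our applications, $C$ and $c$ depend on the network only through a bound on its supremum, and the training error is not amplified as $N_d$ grows. In $d$ space dimensions we obtain $\gamma=1/(d-1)$ for the Poisson, semilinear elliptic and Stokes equations, and $\gamma=2/d$ for the heat equation and the periodic Navier--Stokes equations. These exponents are optimal over all placements of the measurement points. For Poisson's equation, Cartesian grids attain only the exponent $1/d$.
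\end{abstract}

\section{Introduction}

In many applications of partial differential equations (PDEs), the equation is known but its initial or boundary data are not. The solution must then be inferred from measurements in a part of the domain. This is the \emph{unique continuation} or \emph{data assimilation} problem. \emph{Physics informed neural networks} (PINNs) \cite{RPK} address it by minimizing the PDE residual at $N_{int}$ collocation points together with the misfit at $N_d$ measurement points, which we call \emph{sensors}.

The basic error estimate for this method is due to Mishra and Molinaro \cite[Theorem 2.4]{MM}. Under a conditional stability hypothesis with exponents $\tau_p,\tau_d$, it reads
\begin{equation}\label{eq:MM}
\er_G\le C_{pd}\Big(\er_{p,T}^{\tau_p}+\er_{d,T}^{\tau_d}+C_q^{\tau_p/p}N_{int}^{-\alpha\tau_p/p}+C_{qd}^{\tau_d/p_z}N_d^{-\alpha_d\tau_d/p_z}\Big).
\end{equation}
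Here $\er_G$ is the generalization error, $\er_{p,T}$ and $\er_{d,T}$ are the training errors of the PDE and of the data, $p,p_z$ are the exponents in the loss, and $\alpha,\alpha_d$ are quadrature rates. The constant $C_{qd}$ depends on a strong norm of the trained network and may grow with $N_d$.

The two quadrature terms in \eqref{eq:MM} have very different costs. A collocation point takes only computing time, whereas a sensor requires a physical measurement. \emph{How many measurements does a well-trained PINN need?} According to \eqref{eq:MM}, an error $\eps$ calls for a power of $1/\eps$. We show that, for elliptic and parabolic problems, a power of $\log(1/\eps)$ is enough, and we find the exact power. Our main result, Theorem \ref{thm:main}, gives
\begin{equation}\label{eq:intro}
\er_G\le C\Big(\er_{p,T}^{\tau}+\er_{d,T}^{\tau_d}+C_q^{\tau/p}N_{int}^{-\alpha\tau/p}+e^{-cN_d^{\gamma}}\Big),\qquad \tau=\min(\tau_p,\tau_d),
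\end{equation}
with high probability for random sensors. Its hypotheses supplement conditional stability with a quantitative form of the smoothing property of the PDE. We verify them, for uniformly distributed sensors, in the following cases.
\begin{center}
\begin{tabular}{llll}
\toprule
Equation & Unknown data & $\gamma$ & $\tau_p=\tau_d$\\
\midrule
Poisson, semilinear elliptic & boundary & $1/(d-1)$ & in $(0,1)$\\
Heat & initial & $2/d$ & $1$\\
Stokes & boundary & $1/(d-1)$ & in $(0,1)$\\
Navier--Stokes on $\T^2$, $\T^3$ & initial & $2/d$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
In these examples the estimate has the following features.
\begin{itemize}
\item The constants $C,c$ are the same for all networks bounded by a given number, regardless of their size, weights or derivatives. They do not depend on $N_d$.
\item The exponent $\gamma$ in each row is optimal: no placement of the sensors gives a larger one. Random sensors attain it without a logarithmic loss. Cartesian grids, which are used in the Poisson experiment of \cite{MM}, do not attain it.
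\item Nonlinear equations are covered, with no smallness condition on the solution. A generalization bound for Navier--Stokes data assimilation was left open in \cite[Section 7]{MM}. We obtain one for smooth unforced periodic flows.
\end{itemize}

The proof does not treat the data term of the loss as a quadrature rule. A function with small PDE residual is exponentially close to a space of low dimension. Hence, if it is small at random sensors, it is small on a set of large measure, and propagation of smallness makes it small on a whole subdomain. This step loses a H\"older exponent and leaves a quadratic error from the nonlinearity. An iteration over nested subdomains removes both losses and preserves $\gamma$.

Section \ref{sec:2} contains the abstract framework, a discussion of earlier work and the main theorem. Sections \ref{sec:3} to \ref{sec:6} treat the four rows of the table. Section \ref{sec:7} discusses the limitations, including the fact that no exponential bound holds for the wave equation.

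\section{An abstract framework for PINNs with few measurements}\label{sec:2}

\subsection{The underlying abstract PDE}
Let $\dom$ be a domain in space or space-time and let $\dom'\subset\dom$ be the observation domain. As in \cite{MM}, the unknown $u$ satisfies
\begin{equation}\label{eq:pde}
\mathcal D(u)=f\quad\text{in }\dom,\qquad \mathcal L(u)=g\quad\text{in }\dom'.
\end{equation}
The operators may be nonlinear. The function $g$ takes values in $\R^m$, which carries the maximum norm. We fix $u$, a probability measure $\mu$ on $\dom'$, an exponent $1\le p<\infty$ and a class $\K$ of candidate approximations. For $v\in\K$ we write
\[
\res_v=\mathcal D(v)-f,\qquad \rho_v=\|\res_v\|_{L^p},\qquad w_v=\mathcal L(v)-g .
\]
We assume that $\rho_v\le1$ and that $w_v$ is measurable and defined everywhere on $\dom'$. If the residual has several components, such as a divergence or a known boundary condition, the $L^p$ norm is taken over the disjoint union of their domains. The generalization error is $\er_G(v)=\|u-v\|_X$, for a norm on some subdomain.

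To each $v$ we attach a nondecreasing \emph{error profile} $\Phi_v$ on $[0,1]$. The typical example is $\Phi_v(r)=\sup_{\omega_r}|u-v|$ for an increasing family of sets $\omega_r$. The quantity
\[
\kappa_v(s)=\rho_v+\Phi_v(s)^2
\]
then measures how far $v-u$ is from solving the linearized equation.

\begin{assumption}\label{ass}
There are constants $A,b\ge1$, $\gamma>0$, $\beta\in(0,1)$ and $\tau_p,\tau_d\in(0,1]$, and measurable sets $\omega_*\subset\dom'$ and $\omega_{r,s}\subset\dom'$, such that the following holds for all $0\le r<s\le1$, with $\delta=s-r$.
\begin{itemize}
\item[(A1)] \emph{Conditional stability.} For all $v\in\K$ we have $\Phi_v(1)\le A$ and $\er_G(v)\le A(\rho_v^{\tau_p}+\Phi_v(0)^{\tau_d})$.
\item[(A2)] \emph{Approximation in low dimension.} For each $n\ge1$ there is a linear space $V$ of measurable functions $\omega_{r,s}\to\R^m$, with $\dim V\le n$, such that for every $v\in\K$ some $\phi\in V$ satisfies
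\[
\sup_{\omega_{r,s}}|w_v-\phi|\le e^{A\delta^{-b}}\Big(\kappa_v(s)+e^{-\delta^bn^\gamma/A}\,\Phi_v(s)\Big).
\]
\item[(A3)] \emph{Propagation of smallness.} For every $v\in\K$ and every measurable $F\subset\omega_{r,s}$ with $\mu(\omega_{r,s}\setminus F)\le\delta^b/A$,
\[
\Phi_v(r)\le e^{A\delta^{-b}}\Big(\sup_F|w_v|+\kappa_v(s)\Big)^{\beta}\Phi_v(s)^{1-\beta}.
\]
\item[(A4)] \emph{Compactness and uniqueness.} The family $\{w_v:v\in\K\}$ is precompact in the space of bounded functions on $\omega_*$ with the supremum norm. Moreover, $\Phi_{v_k}(1)\to0$ for every sequence in $\K$ with $\rho_{v_k}+\int_{\omega_*}|w_{v_k}|\,d\mu\to0$.
\end{itemize}
\end{assumption}

Condition (A1) corresponds to the stability hypothesis of \cite{MM}. None of the conditions refers to sensors or to neural networks.

\begin{remark}\label{rem:abs}
If $\kappa_v(s)>\Phi_v(s)$, then (A3) follows from the monotonicity of $\Phi_v$. When verifying (A3) we may therefore assume $\kappa_v(s)\le\Phi_v(s)$. An additive term $C\kappa_v(s)$ on the right is then harmless, because $\kappa_v(s)\le\kappa_v(s)^\beta\Phi_v(s)^{1-\beta}$.
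\end{remark}

\subsection{Literature on recovery from finitely many measurements}
The analysis of \cite{MM} and later developments are surveyed in \cite{DM}. For collocation methods, sampling inequalities give algebraic error bounds under smoothness assumptions \cite{BCHOS}, and optimal algebraic rates are known for elliptic boundary value problems \cite{BDPS}. Statistical rates for physics informed regression from noisy data with linear operators appear in \cite{BBMR,Dou}. The optimal methods for unique continuation in \cite{BNO} use data on the entire observation domain. Near-optimal recovery from finitely many measurements is developed in \cite{BBCDDP,BG} for the Poisson and Stokes equations with unknown boundary data. There the error is measured up to the boundary, where exponential rates are not available.

Closer to our question are the observability inequalities with a small remainder for the heat equation on lattices \cite{WZZ}, and the stable extrapolation of analytic functions of one variable from equispaced samples \cite{DT}. In \cite{BBJ}, analyticity is used to approximate two-dimensional periodic flows from local observations by nudging. In \cite{APSS}, finitely many random measurements are shown to identify an unknown in a finite-dimensional analytic model. General comparisons between independent samples and optimal linear information use a sampling density adapted to the function class and lose a logarithm \cite{KU,SU}. We know of no earlier estimate that reaches the exponents in the table with uniformly distributed sensors and a stability constant independent of their number.

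Several ingredients of our proof are known. Step 1 in the proof of Theorem \ref{thm:main} is a form of the small-ball method \cite{KM}. Lemma \ref{lem:it} combines two classical devices: Newton-type iteration on shrinking domains, and the telescoping argument that turns interpolation inequalities into observability \cite{Mil,AEWZ}. Propagation of smallness from measurable sets comes from \cite{Ves,AEWZ,LM}, and the sharp approximation rate for local elliptic solution spaces from \cite{HMP}.

\subsection{PINNs}
Let $y_i$ and $\varpi_i>0$, $1\le i\le N_{int}$, be the nodes and weights of a quadrature rule for the residual. Let the sensors $z_1,\dots,z_{N_d}$ be independent with law $\mu$. For $1\le p_z<\infty$, the training errors of a function $v$ are
\[
\er_{p,T}(v)=\Big(\sum_{i=1}^{N_{int}}\varpi_i|\res_v(y_i)|^p\Big)^{1/p},\qquad
\er_{d,T}(v)=\Big(\frac1{N_d}\sum_{j=1}^{N_d}|w_v(z_j)|^{p_z}\Big)^{1/p_z}.
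\]
A PINN is a network $u^*$ with smooth activation obtained by approximately minimizing $\er_{d,T}^{p_z}+\lambda\er_{p,T}^p$, with $\lambda>0$. For the PDE residual we keep the quadrature hypothesis of \cite{MM},
\begin{equation}\label{eq:quad}
\rho_{u^*}^p\le\er_{p,T}(u^*)^p+C_qN_{int}^{-\alpha}.
\end{equation}
No quadrature hypothesis is made for the data residual.

\subsection{An abstract estimate on the generalization error}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass} there are constants $C,c,N_0>0$ with the following property. For every $N_d\ge N_0$, with probability at least $1-e^{-\sqrt{N_d}}$,
\begin{equation}\label{eq:core}
\Phi_v(0)\le C\Big(\rho_v+\er_{d,T}(v)+e^{-cN_d^\gamma}\Big)\qquad\text{for all }v\in\K .
\end{equation}
On the same event, every PINN $u^*\in\K$ that satisfies \eqref{eq:quad} obeys
\begin{equation}\label{eq:main}
\er_G\le C\Big(\er_{p,T}^{\tau}+\er_{d,T}^{\tau_d}+C_q^{\tau/p}N_{int}^{-\alpha\tau/p}+e^{-cN_d^{\gamma}}\Big),\qquad\tau=\min(\tau_p,\tau_d).
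\end{equation}
The constants $C,c,N_0$ do not depend on $v$, $u^*$, $N_d$ or $N_{int}$.
\end{theorem}

Uniformity in $v$ is essential, since the trained network depends on the sensors. We first prove the deterministic part of the argument.

\begin{lemma}\label{lem:it}
Let $A_1,b_1\ge1$ and $\beta\in(0,1)$. There are $\eps_0,c>0$, depending only on these numbers, with the following property. Let $K>0$ and $\eta\ge0$, and let $\Phi:[0,1]\to[0,\eps_0]$ be nondecreasing. Suppose that for all $0\le r<s\le1$, with $\delta=s-r$,
\begin{equation}\label{eq:step}
\Phi(r)\le e^{A_1\delta^{-b_1}}\max\Big\{\eta,\ \Phi(s)^2,\ e^{-\delta^{b_1}K/A_1}\Phi(s)\Big\}^{\beta}\,\Phi(s)^{1-\beta}.
\end{equation}
Then $\Phi(0)\le\eps_0^{-1}(\eta+e^{-cK})$.
\end{lemma}

\begin{proof}
Write $\eps_0=e^{-x_0}$ and $\Lambda=-\log(\eta+e^{-cK})$, so that $\Lambda\le cK$. We must show $\Phi(0)\le e^{x_0-\Lambda}$. This is clear if $\Lambda\le2x_0$. Otherwise define
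\[
\xi_j=\min(x_j,\Lambda-x_j),\qquad x_{j+1}=x_j+\tfrac\beta2\xi_j,
\]
and stop at the first index $J$ with $\Lambda-x_J<x_0$. For $j<J$ we have $x_0\le\xi_j\le cK$, so $J$ is finite. Put
\[
\delta_j=\Big(\frac{2A_1}{\beta\xi_j}\Big)^{1/b_1}+\Big(\frac{A_1\xi_j}{K}\Big)^{1/b_1}.
\]
The $\xi_j$ with $x_j\le\Lambda/2$ form a geometric progression with ratio $1+\beta/2$. The remaining ones form a geometric progression with ratio $1-\beta/2$. Both lie in $[x_0,cK]$, and hence
\[
\sum_{j<J}\delta_j\le C(A_1,b_1,\beta)\big(x_0^{-1/b_1}+c^{1/b_1}\big).
\]
We fix $x_0$ large and $c$ small so that this is at most $1$.

Let $s_0=1$ and $s_{j+1}=s_j-\delta_j$. We claim that $\Phi(s_j)\le e^{-x_j}$ for $j\le J$. This holds for $j=0$. Suppose it holds for some $j<J$, and apply \eqref{eq:step} with $s=s_j$ and $r=s_{j+1}$. Each entry of the maximum is at most $e^{-x_j-\xi_j}$, because, respectively,
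\[
\Lambda\ge x_j+\xi_j,\qquad x_j\ge\xi_j,\qquad \delta_j^{b_1}K/A_1\ge\xi_j .
\]
Also $A_1\delta_j^{-b_1}\le\beta\xi_j/2$. Therefore $\Phi(s_{j+1})\le e^{\beta\xi_j/2-\beta\xi_j-x_j}=e^{-x_{j+1}}$, which proves the claim. Finally, $\Phi(0)\le\Phi(s_J)\le e^{-x_J}\le e^{x_0-\Lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $N=N_d$ and let $\mu_N$ be the empirical measure of the sensors. We drop the index $v$, and note that $\int|w|\,d\mu_N\le\er_{d,T}$.

We use two standard facts on the Vapnik--Chervonenkis (VC) dimension \cite{Dud,Ver}. First, the positivity sets of the functions in a real vector space of dimension $k$ form a class of VC dimension at most $k$. Second, for such a class, with an absolute constant $C_0$,
\begin{equation}\label{eq:VC}
\operatorname{Prob}\Big(\sup_S|\mu_N(S)-\mu(S)|>C_0\sqrt{k/N}+t\Big)\le e^{-2Nt^2}.
\end{equation}
This is the chaining bound for the expected supremum, combined with the bounded differences inequality. The sets used below are pointwise limits of sets with rational parameters, so the supremum is measurable.

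\medskip\noindent\emph{Step 1: from the sensors to a set of large measure.}
Fix $r<s$ with $\delta\ge N^{-1/(8b)}$ and put
\[
\eps=\delta^b/A,\qquad n=\Big\lfloor\frac{\eps^2N}{128m^2C_0^2}\Big\rfloor .
\]
Since $\eps^2N\ge N^{3/4}/A^2$, we have $n\ge1$ for $N\ge N_0$. Then $C_0\sqrt{(n+1)/N}\le\eps/(8m)$. Let $V$ be the space in (A2). For each component $i\le m$, apply \eqref{eq:VC} to the sets
\[
S=\{x\in\omega_{r,s}:\phi_i(x)>l\},\qquad\phi\in V,\ l\in\R,
\]
with $k=n+1$ and $t=\eps/(8m)$. Outside an event of probability $me^{-cN^{3/4}}$, all these sets satisfy
\begin{equation}\label{eq:dev}
\mu(S)\le\mu_N(S)+\frac{\eps}{4m}.
\end{equation}

Suppose \eqref{eq:dev} holds and let $v\in\K$. Take $\phi$ from (A2), and let $\zeta$ be the right-hand side of the bound there. Put $l_0=4m\er_{d,T}/\eps$. By Markov's inequality, $\mu_N\{|w|>l_0\}\le\eps/(4m)$. Each of the $2m$ sets $\{x\in\omega_{r,s}:\pm\phi_i(x)>l_0+\zeta\}$ is contained in $\{|w|>l_0\}$, so by \eqref{eq:dev} its $\mu$-measure is at most $\eps/(2m)$. The complement $F$ of their union in $\omega_{r,s}$ thus satisfies
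\[
\mu(\omega_{r,s}\setminus F)\le\eps,\qquad\sup_F|w|\le4mA\delta^{-b}\er_{d,T}+2\zeta .
\]
We insert this into (A3) and use $\delta^bn^\gamma\ge c\,\delta^{b(1+2\gamma)}N^\gamma$. The result is \eqref{eq:step} for the pair $(r,s)$ and all $v\in\K$, with
\[
\eta=\rho+\er_{d,T},\qquad K=N^\gamma,\qquad b_1=b(1+8\gamma),
\]
and with $A_1\ge1$ depending only on $A,b,\gamma,m$.

\medskip\noindent\emph{Step 2: all pairs $(r,s)$.}
There are at most $2N$ dyadic subintervals of $[0,1]$ of length at least $N^{-1/(8b)}$. Outside an event of probability $2Nme^{-cN^{3/4}}$, Step 1 applies to all of them.

An arbitrary interval $[r,s]$ with $\delta\ge4N^{-1/(8b)}$ contains such a dyadic interval of length at least $\delta/4$. Since $\Phi$ is nondecreasing, \eqref{eq:step} holds for $(r,s)$ once $A_1$ is multiplied by $4^{b_1}$. If instead $\delta<4N^{-1/(8b)}$, then $\delta^{b_1}K\le4^{b_1}\le A_1$. The right-hand side of \eqref{eq:step} is then at least $e^{A_1-1}\Phi(s)\ge\Phi(r)$. So \eqref{eq:step} holds for all pairs and all $v\in\K$.

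\medskip\noindent\emph{Step 3: starting the iteration.}
Let $\eps_0$ be given by Lemma \ref{lem:it}. By (A4) there is $\eps_1>0$ such that $\rho+\int_{\omega_*}|w|\,d\mu\le\eps_1$ implies $\Phi(1)\le\eps_0$. Choose a finite $\eps_1/8$-net of $\{w_v\}$ on $\omega_*$ and apply Hoeffding's inequality to its elements. Outside an event of probability $Ce^{-cN}$, we obtain
\[
\int_{\omega_*}|w|\,d\mu\le\er_{d,T}+\eps_1/2\qquad\text{for all }v\in\K .
\]
If $\eta\le\eps_1/2$, then $\Phi(1)\le\eps_0$, and Lemma \ref{lem:it} gives \eqref{eq:core}. If $\eta>\eps_1/2$, then $\Phi(0)\le A\le2A\eta/\eps_1$, which again gives \eqref{eq:core}. The excluded events have total probability at most $e^{-\sqrt N}$ if $N_0$ is large.

To obtain \eqref{eq:main}, insert \eqref{eq:core} into (A1), use $\rho\le1$ and \eqref{eq:quad}, and replace $c$ by $c\tau_d$.
\end{proof}

\begin{remark}
If the network is trained on perturbed values $g(z_j)+\eta_j$, then by the triangle inequality the theorem holds with $(N_d^{-1}\sum_j|\eta_j|^{p_z})^{1/p_z}$ added to the computed data training error. The perturbations may be arbitrary, and their effect is not amplified as $N_d$ grows.
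\end{remark}

In the examples, $\mathcal L$ is restriction to $\dom'$, and $w=v-u$ is defined on all of $\dom$. The measure $\mu$ is the uniform distribution, or any distribution with a density bounded below by a positive constant. We fix $M>\sup|u|$. Constants may depend on the equation, the domains, $\mu$, $p$, $u$ and $M$, but never on $v$ or $N_d$. The phrase \emph{with high probability} means: for $N_d\ge N_0$, with probability at least $1-e^{-\sqrt{N_d}}$. We state the results in terms of $\rho_v$; the form \eqref{eq:main} follows from \eqref{eq:quad}.

\begin{remark}\label{rem:lin}
For a linear equation, one can apply the results below to $v-u$, with the zero solution in place of $u$ and $2M$ in place of $M$. The constants and the good event are then independent of $u$ and $f$. One set of sensors serves all solutions bounded by $M$.
\end{remark}

\section{Poisson's equation and semilinear elliptic equations}\label{sec:3}

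\subsection{The underlying inverse problem}
Let $D\subset\R^d$, $d\ge2$, be bounded, open and connected. Let $D'\subset D$, $\omega\Subset D'$ and $E\Subset D$ be nonempty open sets. We observe in $D'$ a bounded solution $u\in W^{2,p}_{loc}(D)$ of
\begin{equation}\label{eq:ell}
-\dv(a\nabla u)+G(x,u)=f\quad\text{in }D,
\end{equation}
with no boundary condition. The matrix $a$ is symmetric, Lipschitz and uniformly elliptic. The function $G$ is measurable in $x$ and $C^2$ in $u$, and $G,G_u,G_{uu}$ are bounded on $D\times[-M,M]$. Poisson's equation is the case $a=I$, $G=0$. We take $p\ge2$ with $p>d/2$, so the usual mean square loss is allowed for $d\le3$. The candidates are
\[
\K=\{v\in W^{2,p}_{loc}(D):\ \sup|v|\le M,\ \rho_v\le1\}.
\]

We need three known results. Here $B_R$ is the ball of radius $R$ about the origin, and $kB$ is the ball concentric with $B$ with $k$ times its radius.

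\begin{theorem}\label{thm:known}
Let $a$ be as above.
\begin{itemize}
\item[(i)] {\rm(\cite[Theorem 5.1]{ARRV} and Caccioppoli's inequality.)} If $-\dv(a\nabla w)+qw=\res$ in $D$ and $|q|\le q_0$, then
\[
\|w\|_{H^1(E)}\le C\big(\|w\|_{L^2(\omega)}+\|\res\|_{L^2(D)}\big)^\tau\big(\|w\|_{L^2(D)}+\|\res\|_{L^2(D)}\big)^{1-\tau},
\]
where $C$ and $\tau\in(0,1)$ depend only on $a,q_0,\omega,E,D$.
\item[(ii)] {\rm(\cite[Theorem 2.1]{LM}.)} If $\dv(a\nabla h)=0$ in $B_2$ and $F\subset B_1$ has $|F|\ge|B_1|/2$, then
$\sup_{B_1}|h|\le C(\sup_F|h|)^\beta(\sup_{B_2}|h|)^{1-\beta}$.
\item[(iii)] {\rm(\cite[Theorem 1]{HMP}, in the supremum norm.)} For every $n\ge0$ there is a space of dimension at most $n$ that approximates every solution of $\dv(a\nabla h)=0$ in $B_2$, uniformly on $B_1$, within $C\exp(-cn^{1/(d-1)})\sup_{B_2}|h|$.
\end{itemize}
In (ii) and (iii), the constants $C,c>0$ and $\beta\in(0,1)$ depend only on $d$ and on the ellipticity and Lipschitz constants of $a$.
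\end{theorem}

Part (iii) is stated in \cite{HMP} for cubes and energy norms, so we include a proof of our version. As in that paper, the argument uses a determinant, an idea of Li and Wang \cite{LW}.

\begin{proof}[Proof of (iii)]
Let $\langle h,h'\rangle_t=\int_{B_t}a\nabla h\cdot\nabla h'$. Consider the solutions in $H^1(B_{3/2})$ modulo constants, with inner product $\langle\cdot,\cdot\rangle_{3/2}$. By the Caccioppoli inequality and Rellich's theorem, the form $\langle\cdot,\cdot\rangle_{5/4}$ is compact on this space. Let $\sigma_1^2\ge\sigma_2^2\ge\dots$ be its eigenvalues, with orthonormal eigenfunctions $h_j$. By the Caccioppoli and Poincar\'e inequalities and local boundedness, the span of $1,h_1,\dots,h_{n-1}$ approximates $h$ on $B_1$ within $C\sigma_n\sup_{B_2}|h|$. It remains to bound $\sigma_n$, which we may assume positive.

For $5/4\le t\le3/2$, let $\Gamma(t)=(\langle h_i,h_j\rangle_t)_{i,j\le n}$. For $t<3/2$ and any $\langle\cdot,\cdot\rangle_t$-orthonormal basis $\psi_1,\dots,\psi_n$ of the span of $h_1,\dots,h_n$,
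\[
(\log\det\Gamma)'(t)=\sum_{j=1}^n\int_{\partial B_t}a\nabla\psi_j\cdot\nabla\psi_j .
\]
Let $\psi^{(k)}$ be the spherical harmonic component of degree $k$ of a solution $\psi$ on $\partial B_t$. Comparison with the harmonic extension, and restriction to the tangential gradient, give respectively
\[
\langle\psi,\psi\rangle_t\le C\sum_kk\|\psi^{(k)}\|^2_{L^2(\partial B_t)},\qquad
\int_{\partial B_t}a\nabla\psi\cdot\nabla\psi\ge c\sum_kk^2\|\psi^{(k)}\|^2_{L^2(\partial B_t)}.
\]
Choose an integer $k_0\ge cn^{1/(d-1)}$ such that the spherical harmonics of degrees $1\le k<k_0$ have total dimension at most $n/2$. The basis can be chosen so that at least $n/2$ of its elements have no components of these degrees. Each of them contributes at least $ck_0$ to the derivative. Since $\Gamma(3/2)=I$, integration gives $\sigma_n^{2n}\le\det\Gamma(5/4)\le e^{-cnk_0}$.
\end{proof}

\subsection{Estimates on the generalization error}
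Fix $\ell\in(0,1]$ so small that the sets $\omega_r=\{x:\operatorname{dist}(x,\omega)\le r\ell\}$ satisfy $\omega_2\subset D'$, and put $\Phi_v(r)=\sup_{\omega_r}|w_v|$. The following criterion will also serve for the Stokes equations.

\begin{lemma}\label{lem:ell}
Suppose that for every ball $B$ with centre $x\in\omega_1$ and radius $R\le\ell/4$ there is a linear space $H_B$ of bounded continuous functions on $4B$ such that the following holds, with constants $C,c>0$ and $\beta,\alpha_0\in(0,1)$ independent of $B$.
\begin{itemize}
\item[(E1)] For each $v\in\K$ there is $h\in H_B$ with $\sup_{4B}|w-h|\le C(\rho_v+\sup_{4B}|w|^2)$.
\item[(E2)] For each $n\ge0$, some space of measurable functions of dimension at most $n$ approximates every $h\in H_B$, uniformly on $B$, within $C\exp(-cn^{1/(d-1)})\sup_{4B}|h|$.
\item[(E3)] If $h\in H_B$, $F\subset B$ and $|F|\ge|B|/2$, then $\sup_B|h|\le C(\sup_F|h|)^\beta(\sup_{4B}|h|)^{1-\beta}$.
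\item[(E4)] For each $v\in\K$ and $y\in B$, $|w(x)-w(y)|\le C(|x-y|/R)^{\alpha_0}\big(R^{-d/2}\|w\|_{L^2(4B)}+\rho_v\big)$.
\end{itemize}
Then (A2), (A3) and (A4) hold with $\gamma=1/(d-1)$ and $b=d$.
\end{lemma}

\begin{proof}
Cover $\omega_r$ by $J\le C\delta^{-d}$ balls $B^i$ of radius $\ell\delta/4$ with centres in $\omega_r$, and let $\omega_{r,s}$ be their union. Since $4B^i\subset\omega_s$, (E1) gives $h_i\in H_{B^i}$ with
\[
\sup_{4B^i}|w-h_i|\le C\kappa_v(s),\qquad\sup_{4B^i}|h_i|\le\Phi_v(s)+C\kappa_v(s).
\]

Partition $\omega_{r,s}$ into $J$ measurable pieces, the $i$-th contained in $B^i$. On each piece use the space from (E2) of dimension $\lfloor n/J\rfloor$, and let $V$ be the direct sum. As $\gamma\le1$, we have $\lfloor n/J\rfloor^\gamma\ge c\delta^dn^\gamma-1$. This proves (A2).

If $A$ is large, the condition $\mu(\omega_{r,s}\setminus F)\le\delta^d/A$ forces $|F\cap B^i|\ge|B^i|/2$ for every $i$. When $\kappa_v(s)\le\Phi_v(s)$, (E3) gives
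\[
\sup_{B^i}|w|\le C\kappa_v(s)+C\Big(\sup_F|w|+\kappa_v(s)\Big)^\beta\Phi_v(s)^{1-\beta}.
\]
By Remark \ref{rem:abs}, this proves (A3).

Finally, take $\omega_*=\omega_1$. The functions $w_v$ are bounded by $2M$, and (E4) with $R=\ell/4$ shows that they are equicontinuous on $\omega_1$. This set is the closure of its interior, so (A4) follows from the Arzel\`a--Ascoli theorem.
\end{proof}

\begin{theorem}\label{thm:ell}
For equation \eqref{eq:ell}, with high probability, every $v\in\K$ satisfies
\begin{align}
\sup_\omega|u-v|&\le C\Big(\rho_v+\er_{d,T}(v)+e^{-cN_d^{1/(d-1)}}\Big),\label{eq:ell1}\\
\|u-v\|_{H^1(E)}&\le C\Big(\rho_v+\er_{d,T}(v)+e^{-cN_d^{1/(d-1)}}\Big)^\tau,\label{eq:ell2}
\end{align}
where $\tau$ is the exponent in Theorem \ref{thm:known}(i).
\end{theorem}

\begin{proof}
The difference $w=v-u$ solves $-\dv(a\nabla w)+\tilde qw=\res_v$, where $\tilde q=\int_0^1G_u(x,u+tw)\,dt$ is bounded uniformly in $v$. Thus Theorem \ref{thm:known}(i) gives (A1) with $\tau_p=\tau_d=\tau$. Since $p>d/2$, the rescaled De Giorgi--Nash estimate \cite[Theorem 8.24]{GT} gives (E4).

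Let $q=G_u(x,u)$ and $\mathcal A=-\dv(a\nabla\,\cdot\,)+q$. This operator does not depend on $v$. Let $H_B$ consist of the bounded weak solutions of $\mathcal Ah=0$ in $4B$. By Taylor's formula,
\[
|\mathcal Aw|\le|\res_v|+C|w|^2 .
\]
If $\ell$ is small, then for each $k\in L^p(4B)$ the problem $\mathcal A\psi=k$ has a solution $\psi\in H^1_0(4B)$ with
\[
\sup|\psi|\le CR^{2-d/p}\|k\|_{L^p(4B)}.
\]
For $q=0$ this is \cite[Theorem 8.16]{GT}, and the general case follows by a Neumann series. Taking $k=\mathcal Aw$ and $h=w-\psi$ proves (E1).

Next take $k=-q$. Then $\chi=1+\psi$ solves $\mathcal A\chi=0$, and $1/2\le\chi\le3/2$ if $\ell$ is small. Every $h\in H_B$ satisfies
\[
\dv\big(\chi^2a\nabla(h/\chi)\big)=0 .
\]
After rescaling $B$ to $B_1$, interior gradient estimates bound the Lipschitz constant of $\chi$ on $B_2$ independently of $B$. So parts (ii) and (iii) of Theorem \ref{thm:known} apply to $h/\chi$ with uniform constants, and yield (E3) and (E2). The result follows from Lemma \ref{lem:ell} and Theorem \ref{thm:main}.
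\end{proof}

\begin{remark}
Estimate \eqref{eq:ell1} can be inserted into any other stability estimate with data on $\omega$. In particular, it can be combined with logarithmic estimates that hold up to $\partial D$.
\end{remark}

\subsection{Sharpness and comparison with Cartesian grids}

\begin{theorem}\label{thm:low}
Consider Poisson's equation and fix an integer $l\ge0$.
\begin{itemize}
\item[(i)] For any $N_d\ge1$ sensors there is a harmonic polynomial $h$ that vanishes at all of them, with $\|h\|_{C^l(\overline D)}=1$ and $\|h\|_{L^2(E)}\ge\exp(-CN_d^{1/(d-1)})$. The same holds for any $N_d$ linear functionals in place of point values.
\item[(ii)] Let the sensors be the points of a lattice $x^0+k^{-1}\mathbb Z^d$ in $D'$, with $k$ large, and let $p_z=2$. Then every $v\in\K$ satisfies
\[
\|u-v\|_{H^1(E)}\le C\Big(\rho_v+\er_{d,T}(v)+e^{-cN_d^{1/d}}\Big)^\tau .
\]
Conversely, there is a harmonic function $h$ that vanishes on the lattice, with $\|h\|_{C^l(\overline D)}=1$ and $\|h\|_{L^2(E)}\ge\exp(-CN_d^{1/d})$.
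\end{itemize}
\end{theorem}

\begin{proof}
(i) The harmonic polynomials of degree at most $j$ form a space of dimension at least $cj^{d-1}$. Hence, for some $j\le CN_d^{1/(d-1)}$, a nonzero one is annihilated by all the functionals. Every polynomial of degree at most $j$ satisfies $\|h\|_{C^l(\overline D)}\le C^{j+1}\|h\|_{L^2(E)}$, as one sees by expanding it in tensor Legendre polynomials on a cube in $E$. It remains to normalize $h$.

(ii) Here $N_d$ is comparable to $k^d$. Let $z(x)$ be a lattice point nearest to $x$, and let $R=Q/k$ with a constant $Q>\sqrt d$. For $x\in\omega_1$ and $k$ large, (E4) gives
\[
|w(x)|\le|w(z(x))|+CQ^{-\alpha_0}\big(R^{-d/2}\|w\|_{L^2(x+B_{4R})}+\rho_v\big).
\]
Take the $L^2$ norm over $\omega_r$, $r\le1$, use Fubini's theorem, and fix $Q$ large. This yields
\[
\|w\|_{L^2(\omega_r)}\le C(\er_{d,T}+\rho_v)+\tfrac12\|w\|_{L^2(\omega_{r+4R/\ell})}.
\]
After $\lfloor\ell/(4R)\rfloor$ iterations we get $\|w\|_{L^2(\omega)}\le C(\er_{d,T}+\rho_v+e^{-ck})$, and Theorem \ref{thm:known}(i) gives the upper bound. For the converse, normalize $\sin(\pi k(x_1-x^0_1))e^{\pi kx_2}$. Its $C^l(\overline D)$ norm is at most $e^{Ck}$ and its $L^2(E)$ norm is at least $e^{-Ck}$.
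\end{proof}

For $\eps=M-\sup|u|$, the two solutions $u\pm\eps h$ are bounded by $M$ and have the same source and the same measurements. Any method therefore makes an error of at least $\eps\|h\|_{L^2(E)}$ on one of them. Together with Theorem \ref{thm:ell} and Remark \ref{rem:lin}, this shows that random sensors attain the optimal exponent and Cartesian grids do not. In the plane, for example, the number of random sensors needed grows linearly in the number of correct digits, while the number of grid sensors grows quadratically.

\section{The heat equation}\label{sec:4}

\subsection{The underlying inverse problem}
Let $D\subset\R^d$, $d\ge1$, be a bounded connected domain with smooth boundary, and let $D_T=D\times(0,T)$. Let $p\ge2$ and $p>1+d/2$. We consider a solution $u\in W^{2,1}_p(D_T)$ of
\begin{equation}\label{eq:heat}
u_t-\Delta u=f\quad\text{in }D_T,\qquad u=0\quad\text{on }\partial D\times(0,T),
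\end{equation}
with unknown initial value. It is observed in $\dom'=D'\times(0,T)$, where $D'\subset D$ is open and nonempty. As in \cite{MM}, the boundary values of a candidate are part of its residual:
\[
\rho_v^p=\|v_t-\Delta v-f\|^p_{L^p(D_T)}+\|v\|^p_{L^p(\partial D\times(0,T))}.
\]
The class $\K$ consists of all $v\in W^{2,1}_p(D_T)$ with $\sup|v|\le M$ and $\rho_v\le1$. We fix $0<\bar T<T$ and a ball $B$ of radius at most $1$ with $4B\subset D'$. We write $\|\cdot\|$ for the norm of $L^2(D)$ and $e^{t\Delta}$ for the Dirichlet heat semigroup.

\begin{theorem}[{\cite[Theorem 6]{AEWZ}}]\label{thm:AEWZ}
There are $C>0$ and $\beta\in(0,1)$ such that, for $0<t\le T$, $h_0\in L^2(D)$ and every measurable $F\subset B$ with $|F|\ge|B|/2$,
\[
\|e^{t\Delta}h_0\|\le e^{C/t}\Big(\sup_F|e^{t\Delta}h_0|\Big)^\beta\|h_0\|^{1-\beta}.
\]
\end{theorem}

\subsection{Estimates on the generalization error}
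For evolution problems, the profile is indexed by the times $t_r=(1-r/2)\bar T$. We state the criterion in a form that also covers the Navier--Stokes equations, where $D$ is a torus.

\begin{lemma}\label{lem:par}
Let $S(t,t')$, $\bar T/2\le t'<t\le T$, be a linear evolution family on a closed subspace $H\subset L^2(D;\R^m)$, whose orbits are continuous in $(x,t)$ for $t>t'$. Suppose that the following holds.
\begin{itemize}
\item[(P1)] $\sup_D|S(t,t')h_0|\le e^{C/(t-t')}\|h_0\|$.
\item[(P2)] The singular values of $S(t,t')$ on $H$ satisfy $\sigma_n\le C\exp(-c(t-t')n^{2/d})$.
\item[(P3)] If $F\subset B$ and $|F|\ge|B|/2$, then $\|S(t,t')h_0\|\le e^{C/(t-t')}(\sup_F|S(t,t')h_0|)^\beta\|h_0\|^{1-\beta}$.
\item[(P4)] For $v\in\K$ and $r<s$ there is $h_0\in H$ with $\|h_0\|\le C\Phi_v(s)$ such that $h(t)=S(t,t_s)h_0$ satisfies
\[
\sup_{B\times(t_s,T)}|w-h|\le C\kappa_v(s),\qquad\Phi_v(r)\le C\sup_{D\times[t_r,T]}|h|+C\kappa_v(s).
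\]
\end{itemize}
Then (A2) and (A3) hold with $\gamma=2/d$ and $b=1$.
\end{lemma}

\begin{proof}
Put $\vartheta=(t_r-t_s)/4=\bar T\delta/8$ and $\omega_{r,s}=B\times(t_s+2\vartheta,t_s+3\vartheta)$. By (P2) there is a space $W\subset H$ of dimension at most $n$, independent of $v$, whose distance from $h(t_s+\vartheta)$ is at most $Ce^{-c\vartheta n^{2/d}}\Phi_v(s)$. Let $V$ consist of the orbits $S(\cdot,t_s+\vartheta)\psi$ with $\psi\in W$. By (P1) and (P4), some $\phi\in V$ satisfies
\[
\sup_{\omega_{r,s}}|w-\phi|\le C\kappa_v(s)+Ce^{C/\vartheta}e^{-c\vartheta n^{2/d}}\Phi_v(s).
\]
This is (A2).

If $A$ is large, a set $F$ as in (A3) has $|F|\ge|\omega_{r,s}|/2$. By Fubini's theorem, its section at some time $t\in(t_s+2\vartheta,t_s+3\vartheta)$ has measure at least $|B|/2$. Apply (P3) on $[t_s,t]$, and then (P1) from time $t$ onward. Since $t_r-t\ge\vartheta$, we get
\[
\sup_{D\times[t_r,T]}|h|\le e^{C/\vartheta}\Big(\sup_F|w|+\kappa_v(s)\Big)^\beta\Phi_v(s)^{1-\beta}.
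\]
Now (P4) and Remark \ref{rem:abs} give (A3).
\end{proof}

\begin{theorem}\label{thm:heat}
For problem \eqref{eq:heat}, with high probability, every $v\in\K$ satisfies
\[
\|u-v\|_{L^2(D\times(\bar T,T))}\le C\Big(\rho_v+\er_{d,T}(v)+e^{-cN_d^{2/d}}\Big).
\]
Conversely, for any $N_d\ge1$ sensors there is $v\in\K$ with $\rho_v=\er_{d,T}(v)=0$ for which the left-hand side is at least $\exp(-CN_d^{2/d})$.
\end{theorem}

\begin{proof}
Let $h(t)=e^{t\Delta}w(0)$ and $\Phi_v(r)=\|h(t_r)\|$. This profile is nondecreasing and bounded. With the Dirichlet heat kernel $k_t$, the difference $w_1=w-h$ is
\[
w_1(x,t)=\int_0^t\!\!\int_Dk_{t-t'}(x,y)(w_t-\Delta w)(y,t')\,dy\,dt'-\int_0^t\!\!\int_{\partial D}\partial_{n_y}k_{t-t'}(x,y)\,w(y,t')\,dS_y\,dt' .
\]
The first term is bounded by $C\rho_v$ everywhere, because $p>1+d/2$. In the second, the kernel $-\partial_{n_y}k_t$ is nonnegative and at most $Ct^{-(d+1)/2}e^{-c|x-y|^2/t}$. It is therefore bounded for $x\in B$, and its integral in $(x,t)$ is bounded. Its integral in $(y,t')$ is at most $1$ by the maximum principle. Using Schur's test for the $L^2$ norm, we conclude that
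\begin{equation}\label{eq:w1}
\|w_1\|_{L^2(D_T)}+\sup_{B\times(0,T)}|w_1|\le C\rho_v .
\end{equation}
This gives (A1) with $\tau_p=\tau_d=1$, and (P4) with $S(t,t')=e^{(t-t')\Delta}$ and $h_0=h(t_s)$. Property (P1) follows from the Gaussian bound for $k_t$. Property (P2) follows from Weyl's law $\lambda_n\asymp n^{2/d}$ for the Dirichlet eigenvalues, and (P3) is Theorem \ref{thm:AEWZ}.

For (A4), take $\omega_*=B\times[\bar T/4,\bar T/2]$. By interior $W^{2,1}_p$ estimates, the functions $w_v$ are uniformly H\"older continuous there. They are thus precompact, and convergence to zero in $L^1(\omega_*)$ is uniform convergence. Theorem \ref{thm:AEWZ} and \eqref{eq:w1} give $\Phi_v(1)\le C(\sup_{\omega_*}|w|+\rho_v)^\beta$, which completes (A4). The upper bound now follows from Lemma \ref{lem:par} and Theorem \ref{thm:main}.

For the converse, let $e_j$ be orthonormal Dirichlet eigenfunctions. Choose a unit vector $(c_j)$ such that $h=\sum_{j\le N_d+1}c_je^{-\lambda_jt}e_j$ vanishes at the sensors. Then $\|h(t)\|\ge\exp(-CN_d^{2/d})$ for $t\le T$, and $\sup|h|\le CN_d^C$ by Sobolev embedding. Take $v=u+(M-\sup|u|)\,h/\sup|h|$.
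\end{proof}

\section{The Stokes equations}\label{sec:5}

\subsection{The underlying inverse problem}
Let $D,D',\omega,E$ be as in Section \ref{sec:3} and let $p>d$. We consider a solution $(u,P)\in W^{2,p}_{loc}\times W^{1,p}_{loc}$, with bounded velocity $u$, of
\begin{equation}\label{eq:stokes}
-\Delta u+\nabla P=f,\qquad\dv u=f_d\quad\text{in }D .
\end{equation}
There is no boundary condition, and only the velocity is observed in $D'$. The class $\K$ consists of the pairs $(v,Q)$ of the same regularity with $\sup|v|\le M$ and $\rho_v\le1$. The residual has a momentum component $\res_1$ and a divergence component $\res_2$. We use the following propagation of smallness for analytic functions.

\begin{theorem}[{\cite{Ves}; see \cite[Theorem 4]{AEWZ}}]\label{thm:ves}
Let $0<\vartheta\le1$, and suppose that $|\partial^\alpha h|\le M_0|\alpha|!\,(\vartheta R)^{-|\alpha|}$ on $B_{2R}$ for all multi-indices $\alpha$. If $F\subset B_R$ has positive measure, then
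\[
\sup_{B_R}|h|\le C\Big(\sup_F|h|\Big)^\beta M_0^{1-\beta},
\]
where $C$ and $\beta\in(0,1)$ depend only on $d$, $\vartheta$ and a lower bound for $|F|/|B_R|$.
\end{theorem}

\subsection{Estimates on the generalization error}

\begin{theorem}\label{thm:stokes}
For the system \eqref{eq:stokes} there is $\tau\in(0,1)$, depending only on $\omega,E,D$, such that with high probability every $(v,Q)\in\K$ satisfies \eqref{eq:ell1} and
\[
\sup_E|u-v|\le C\Big(\rho_v+\er_{d,T}(v)+e^{-cN_d^{1/(d-1)}}\Big)^\tau .
\]
Conversely, for any $N_d\ge1$ sensors there is $(v,Q)\in\K$ with $\rho_v=\er_{d,T}(v)=0$ and $\|u-v\|_{L^2(E)}\ge\exp(-CN_d^{1/(d-1)})$.
\end{theorem}

\begin{proof}
Extend $\res_1,\res_2$ by zero to $\R^d$. Let $\psi$ be the Newtonian potential with $\Delta\psi=\res_2$, let $U$ be the velocity part of the fundamental solution of the Stokes system, and put $w_1=U*\res_1+\nabla\psi$. Since $-\Delta\nabla\psi+\nabla\res_2=0$, the field $w_1$ solves the Stokes system with right-hand sides $\res_1,\res_2$ and a suitable pressure. The Calder\'on--Zygmund and Morrey inequalities give
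\[
\|w_1\|_{C^{\alpha_0}(\overline D)}\le C\rho_v,\qquad\alpha_0=1-d/p .
\]
The field $h=w-w_1$ solves the homogeneous system, so $\Delta^2h=0$ in $D$.

We apply Lemma \ref{lem:ell}, with $H_B$ the space of bounded biharmonic vector fields on $4B$. The decomposition $w=h+w_1$ proves (E1). Biharmonic functions satisfy the interior estimates
\[
\sup_{2B}|\partial^\alpha h|\le C^{|\alpha|+1}|\alpha|!\,R^{-|\alpha|-d/2}\|h\|_{L^2(4B)}.
\]
These give (E4) and, by Theorem \ref{thm:ves}, also (E3). They further show that $B$ can be divided into a bounded number of pieces, on each of which a Taylor polynomial of degree $j$ approximates $h$ within $C2^{-j}\sup_{4B}|h|$. These Taylor polynomials are biharmonic. A biharmonic polynomial is determined by its four Cauchy data on a hyperplane, so those of degree at most $j$ form a space of dimension at most $C(j+1)^{d-1}$. This proves (E2).

Applying Theorem \ref{thm:ves} along finitely many chains of overlapping balls gives
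$\sup_E|h|\le C(\sup_\omega|h|)^\tau(\sup_D|h|)^{1-\tau}$. Together with the bound on $w_1$, this proves (A1), and Theorem \ref{thm:main} applies.

For the converse, gradients of harmonic polynomials solve the homogeneous system with zero pressure. Repeat the proof of Theorem \ref{thm:low}(i) with these fields and $dN_d$ scalar conditions, and add a fixed small multiple of the resulting field to $u$.
\end{proof}

\section{The Navier--Stokes equations}\label{sec:6}

\subsection{The underlying inverse problem}
Let $D=\T^d=(\R/2\pi\mathbb Z)^d$ with $d\in\{2,3\}$, and let $\nu>0$. Let $(u,P)$ be a smooth solution on $\T^d\times[0,T]$ of
\begin{equation}\label{eq:NS}
u_t-\nu\Delta u+\dv(u\otimes u)+\nabla P=0,\qquad\dv u=0 .
\end{equation}
The initial value is unknown. The velocity is observed in $D'\times(0,T)$, where $D'$ is any nonempty open set. We keep the notation $B$, $\bar T$, $t_r$ of Section \ref{sec:4} and take $p>1+d/2$. The class $\K$ consists of the smooth periodic pairs $(v,Q)$ with $\dv v=0$, $\sup|v|\le M$ and $\rho_v\le1$, where
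\[
\res_v=v_t-\nu\Delta v+\dv(v\otimes v)+\nabla Q .
\]
A network satisfies the divergence constraint exactly if it is built from a stream function, as in \cite{RPK}, or from a vector potential.

We use the following consequence of the Gevrey regularity theorem of Foias and Temam \cite{FT}; a nonzero mean velocity is removed by a Galilean change of frame. Every smooth solution of \eqref{eq:NS} is analytic in $x$ after its initial time, and there is $r_0>0$ such that
\begin{equation}\label{eq:FT}
\sup_{\bar T/2\le t\le T}\ \sum_{k\in\mathbb Z^d}e^{r_0|k|}|\hat u(k,t)|<\infty .
\end{equation}
No conditional stability estimate for \eqref{eq:NS} is needed as an input.

\subsection{Estimates on the generalization error}

\begin{theorem}\label{thm:NS}
With high probability, every $(v,Q)\in\K$ satisfies
\begin{equation}\label{eq:NSb}
\sup_{\T^d\times[\bar T,T]}|u-v|\le C\Big(\rho_v+\er_{d,T}(v)+e^{-cN_d^{2/d}}\Big).
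\end{equation}
\end{theorem}

\begin{proof}
Let $\Phi_v(r)=\sup_{\T^d\times[t_r,T]}|w|$. Then (A1) holds trivially with $\tau_p=\tau_d=1$. Let $H$ be the space of divergence-free fields in $L^2$, and let $\mathbb P$ be the orthogonal projection onto $H$. Let $S(t,t')$ be the solution operator of the linearized equation
\begin{equation}\label{eq:linNS}
\mathcal Nh:=h_t-\nu\Delta h+\mathbb P\dv(u\otimes h+h\otimes u)=0 .
\end{equation}
We verify the hypotheses of Lemma \ref{lem:par}, and then (A4).

\medskip\noindent\emph{Properties (P1) and (P3).}
We use the weighted energy method of \cite{FT}. Fix $\bar T/2\le t'<t''\le T$, and for $t'\le t\le t''$ put
\[
\lambda(t)=r_0\frac{t-t'}{t''-t'},\qquad\psi(t)=e^{\lambda(t)|\nabla|}S(t,t')h_0 .
\]
The inequality $e^{\lambda|k|}\le e^{\lambda|k-l|}e^{\lambda|l|}$, Young's convolution inequality and \eqref{eq:FT} give
\[
\frac12\frac d{dt}\|\psi\|^2\le-\nu\|\nabla\psi\|^2+(\lambda'+C)\|\psi\|\|\nabla\psi\|\le\frac{(\lambda'+C)^2}{4\nu}\|\psi\|^2 .
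\]
This computation is valid for Fourier--Galerkin approximations. Integrating and passing to the limit, we find
\[
\|e^{r_0|\nabla|}S(t'',t')h_0\|\le e^{C/(t''-t')}\|h_0\| .
\]
Consequently, for every multi-index $\alpha$,
\[
\sup|\partial^\alpha S(t'',t')h_0|\le e^{C/(t''-t')}|\alpha|!\,(2/r_0)^{|\alpha|}\|h_0\| .
\]
The case $\alpha=0$ is (P1). Property (P3) follows from Theorem \ref{thm:ves}, applied to the periodic extension on a fixed ball that contains a period cell. The exponent $\beta$ does not depend on $t''-t'$, because $r_0$ does not.

\medskip\noindent\emph{Property (P2).}
We use the trace formula for volumes, as in \cite{CF}. Let $h_1,\dots,h_n$ be linearly independent solutions of \eqref{eq:linNS}, and let $\phi_1,\dots,\phi_n$ be an orthonormal basis of their span at time $t$. Then
\[
\frac d{dt}\log\|h_1\wedge\dots\wedge h_n\|=-\sum_{j=1}^n\Big(\nu\|\nabla\phi_j\|^2+\int(\phi_j\cdot\nabla)u\cdot\phi_j\Big)\le-cn^{1+2/d}+Cn .
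\]
The inequality holds because $\sum_j\|\nabla\phi_j\|^2$ is at least the sum of the first $n$ eigenvalues of $-\Delta$ on $H$. If $\sigma_n>0$, start at time $t'$ from the first $n$ right singular vectors of $S(t'',t')$. We obtain
\[
\sigma_n^n\le\sigma_1\cdots\sigma_n\le\exp\big(-(t''-t')(cn^{1+2/d}-Cn)\big),
\]
which proves (P2).

\medskip\noindent\emph{Property (P4).}
Take $h_0=w(t_s)$. The difference $w_1=w-h$ vanishes at $t_s$ and satisfies
\begin{equation}\label{eq:wNS}
\mathcal Nw_1=\mathcal Nw=\mathbb P\res_v-\mathbb P\dv(w\otimes w).
\end{equation}
Since $\mathbb P$ is bounded on $L^p$ and $L^{2d}$, for $0<t\le T$ we have
\[
\|e^{\nu t\Delta}\mathbb P\|_{L^p\to L^\infty}\le Ct^{-d/(2p)},\qquad\|e^{\nu t\Delta}\mathbb P\dv\|_{L^{2d}\to L^\infty}\le Ct^{-3/4}.
\]
The function $t^{-d/(2p)}$ belongs to $L^{p/(p-1)}(0,T)$ because $p>1+d/2$. Duhamel's formula therefore gives
\[
\|w_1(t)\|_\infty\le C\kappa_v(s)+C\int_{t_s}^t(t-t')^{-3/4}\|w_1(t')\|_\infty\,dt' .
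\]
By Gronwall's inequality for weakly singular kernels, $|w_1|\le C\kappa_v(s)$ on $\T^d\times[t_s,T]$. Both bounds in (P4) follow.

\medskip\noindent\emph{Property (A4).}
Take $\omega_*=B\times[\bar T/2,T)$. By \eqref{eq:wNS}, the bounded field $w$ solves a heat equation whose right-hand side is the sum of a term bounded in $L^p$ and the divergence of a term bounded in every $L^q$, $q<\infty$. The interior parabolic H\"older estimate shows that the functions $w_v$ are equicontinuous on $\T^d\times[\bar T/4,T]$. This gives precompactness.

Now let $\rho_{v_k}+\int_{\omega_*}|w_{v_k}|\,d\mu\to0$. Every subsequence of $(v_k)$ has a further subsequence that converges uniformly on $\T^d\times[\bar T/4,T]$. Its limit $v$ is a bounded continuous divergence-free solution of $v_t-\nu\Delta v+\mathbb P\dv(v\otimes v)=0$. Such a solution is smooth for $t>\bar T/4$ by parabolic regularity, and hence analytic in $x$. Since $v=u$ on $\omega_*$, we get $v=u$ on $\T^d\times[\bar T/2,T]$. Thus $\Phi_{v_k}(1)\to0$.

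Lemma \ref{lem:par} and Theorem \ref{thm:main} now yield \eqref{eq:NSb}.
\end{proof}

\subsection{Sharpness}
The exponent $2/d$ is optimal at every smooth flow.

\begin{theorem}
For every smooth solution $u$ of \eqref{eq:NS} there is $C_1>0$ with the following property. For all large $N_d$ and any $N_d$ sensors, some $(v,Q)\in\K$ satisfies
\[
\er_{d,T}(v)=0,\qquad\rho_v\le CN_d^{6/d}e^{-4C_1N_d^{2/d}},\qquad\|(u-v)(T)\|\ge e^{-3C_1N_d^{2/d}}.
\]
Hence, for any choice of sensors, the last term in \eqref{eq:NSb} cannot be replaced by $o(e^{-3C_1N_d^{2/d}})$.
\end{theorem}

\begin{proof}
By counting dimensions, there is a divergence-free trigonometric polynomial $h_0$ of degree at most $CN_d^{1/d}$, with $\|h_0\|=1$, such that the solution of \eqref{eq:linNS} with $h(0)=h_0$ vanishes at all sensors. Energy estimates give
\[
\sup_t\|h(t)\|_{C^1}\le C\|h_0\|_{H^3}\le CN_d^{3/d}.
\]

To bound $h$ from below we use the Dirichlet quotient $q(t)=\|\nabla h\|^2/\|h\|^2$, following \cite{BT}. The field $\psi=h_t-\nu\Delta h$ satisfies $\|\psi\|^2\le C(1+q)\|h\|^2$ and $|(\psi,h)|\le C\|h\|^2$. As long as $h\ne0$,
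\[
q'=\frac2{\|h\|^2}\Big(-\nu\|(\Delta+q)h\|^2-((\Delta+q)h,\psi)\Big)\le\frac{\|\psi\|^2}{2\nu\|h\|^2}\le C(1+q).
\]
Thus $q\le CN_d^{2/d}$ and $(\log\|h\|)'\ge-\nu q-C\ge-CN_d^{2/d}$. It follows that $h(t)$ is never zero and that $\|h(T)\|\ge e^{-C_1N_d^{2/d}}$ for some $C_1>0$.

Let $\eps=e^{-2C_1N_d^{2/d}}$, and put $v=u+\eps h$ and $Q=P+\eps\pi$, where $\pi$ is the pressure associated with $h$. Then $\res_v=\eps^2(h\cdot\nabla)h$. The stated bounds follow, and $(v,Q)\in\K$ for large $N_d$.
\end{proof}

\section{Discussion}\label{sec:7}
We have replaced the algebraic measurement term in the generalization bound of \cite{MM} by an exponentially small term whose constant involves no derivatives of the network. For the equations considered here, a bounded PINN with sufficiently small residual and data misfit reaches accuracy $\eps$ from $O(\log^{d-1}(1/\eps))$ random measurements in the stationary case. In the time-dependent case, $O(\log^{d/2}(1/\eps))$ measurements suffice. The lower bounds show that optimizing the sensor positions cannot improve these orders.

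The results have the following limitations.
\begin{itemize}
\item Some hypothesis beyond conditional stability is necessary, as the wave equation, the remaining example of \cite{MM}, shows. For any sensors there is a unit vector $(c_j)$ such that $h=\sum_{j\le N_d+1}c_j\cos(\sqrt{\lambda_j}\,t)e_j$ vanishes at all of them. This solution has $\|h\|_{L^2(D_T)}\ge c$, while each of its $C^l$ norms grows at most polynomially in $N_d$. Under a $C^l$ bound, the measurement term can therefore decay only algebraically.

\item As in \cite{MM}, the estimate is in terms of the training errors, and it says nothing about the success of the optimizer. The collocation term is still algebraic, and $C_q$ still depends on the network. Any better bound for $\rho_{u^*}$ can be inserted into \eqref{eq:core}, and evaluating $\rho_{u^*}$ more accurately requires no further sensors.

\item The conditions on $p$ make the residual control point values, and they exclude $p=2$ in several cases. A mean square loss can then be used through $\|\res\|_{L^p}\le\|\res\|_{L^2}^{2/p}\|\res\|_{L^\infty}^{1-2/p}$. This lowers the exponent of the PDE terms and leaves the measurement terms unchanged.

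\item In the stationary examples, $\tau$ is the stability exponent of an arbitrary $\omega\Subset D'$, rather than of $D'$ itself. For nonlinear equations, the event of high probability may depend on the true solution. Finally, we have determined the exponent $\gamma$ but not the best constant $c$. The constants $C$ and $N_0$ are not explicit, and for the Navier--Stokes equations they rest on a compactness argument.
\end{itemize}

\end{document}
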